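# Limits of Secure Aggregation over Many Cohorts for Differentially Private ℓ₁-Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated matrix factorization saves communication by projecting gradients and by sampling a cohort of users for each secure aggregation (SecAgg). We study how far these savings can go when encoders may be nonlinear and the server chooses cohorts adaptively. Each of $n$ users holds a vector in the unit $\ell_1$ ball of dimension $d\ge n$ and uploads $b$ bits. For protocols whose cohorts are pairwise disjoint or equal, we determine the optimal mean squared error up to logarithmic factors. Under $(\epsilon,\delta)$-differential privacy with $\epsilon\ge1$, $\delta\le1/n$ and $b\lesssim ne^{-\epsilon}$, it is $(e^\epsilon nb)^{-1/2}$. This is the error of the local model with $b$ times as many users. Under Rényi privacy of fixed order $\alpha>1$ with $\epsilon\le1$ and $b\le\epsilon^2n$, it is $(n^\alpha b^{\alpha-1}\epsilon)^{-1/(2\alpha-1)}$. At order two, the rate $(n^2b\epsilon)^{-1/3}$ remains optimal for arbitrarily overlapping cohorts, provided that users draw fresh randomness in each round and cohort sizes never decrease. One non-interactive protocol attains all these rates once $b$ exceeds a polylogarithmic threshold.

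## 1. Introduction

In federated matrix factorization (MF), each user computes a gradient for an $m\times k$ item matrix, and the server needs the average of these gradients. SecAgg lets the server see only a sum of messages (Bonawitz et al., 2017), so users can share the noise required for differential privacy (DP). However, every message must be as long as the sum, even when the gradient is sparse.

The DPMF-RP framework (Anonymous) addresses this cost for gradients of bounded $\ell_1$ norm. It samples a fraction $\beta$ of the users in each iteration, hashes their gradients to a lower dimension, and applies the Poisson binomial mechanism (PBM) of Chen et al. (2022b). Its experiments use Rényi DP (RDP) of order two. Its authors optimize the projected dimension and suggest that nonlinear dimension reduction might do better.

Known communication lower bounds for SecAgg do not settle this. They use the fact that one sum of $b$-bit messages carries only $b$ bits. With many cohorts the server receives many sums, and it can learn far more than any one user uploads. The price is that each sum needs its own noise. We therefore ask: *what is the smallest error achievable with $b$ bits per user, when both the encoders and the cohorts are optimized?*

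The paper makes three contributions. The error bounds assume $d=mk\ge n$, which holds in all three experiments of DPMF-RP.

- We give a nonlinear protocol whose error depends only logarithmically on the number of items. At constant $\epsilon$ and polylogarithmic $b$, its error decays polynomially in $n$, which no single sum can achieve.
- We prove matching lower bounds for adaptive protocols with disjoint cohorts, under approximate DP and at every Rényi order, in the ranges of Table 1.
- We prove a matching lower bound at order two for overlapping cohorts of nondecreasing size with fresh randomness. This class contains DPMF-RP with any number of iterations.

*Table 1. Optimal mean squared error up to logarithmic factors, for $d\ge n$ and $b$ at least polylogarithmic. The protocol classes are defined in Section 3.1.*

| Protocols | Privacy | Range | Error |
|---|---|---|---|
| Partitioned | $(\epsilon,\delta)$-DP | $\epsilon\ge1,\ \delta\le1/n,\ b\lesssim ne^{-\epsilon}$ | $(e^\epsilon nb)^{-1/2}$ |
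| Partitioned | $(\alpha,\epsilon)$-RDP | $\epsilon\le1,\ b\le\epsilon^2n$ | $(n^\alpha b^{\alpha-1}\epsilon)^{-1/(2\alpha-1)}$ |
| Resampling | $(2,\epsilon)$-RDP | $\epsilon\le1,\ b\le n\sqrt\epsilon$ | $(n^2b\epsilon)^{-1/3}$ |

## 2. Literature Review

**Communication cost of SecAgg.** Chen et al. (2022a) characterize the bits needed for central-model accuracy on $\ell_2$-bounded vectors. The closest work is Chen et al. (2023), which treats one-hot vectors. In our normalization, its lower bound gives squared error of order $1/b$ up to logarithms. Both papers put all users in one sum. Ullah et al. (2023) bound the total length of several sums. Asi et al. (2026) prove a sample lower bound for selection from adaptive Gaussian aggregates. These results do not give the trade-off between cohort size and upload.

**Information-constrained estimation.** For $\epsilon\ge1$, the high-dimensional rate in the local model is $(e^\epsilon n)^{-1/2}$ up to logarithms (Duchi et al., 2018; Ye & Barg, 2018). We follow the Fisher information approach of Barnes et al. (2020a; 2020b), who treat communication and local privacy separately. Auddy et al. (2026) apply this approach to federated DP with fixed, disjoint data holders. Our Lemma 5.3 uses both constraints together, and Lemma 5.4 does not need the transcript likelihood to factor over data holders.

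**Anonymous reports.** Our protocol combines known ingredients:

- hashing with a median decoder (Charikar et al., 2002);
- sampled reports (Cormode & Bharadwaj, 2022) and Poisson dummy messages (Ghazi et al., 2020);
- power-sum encoding of a multiset (Ruffing et al., 2017);
- projection of a noisy estimate (Nikolov et al., 2013).

Bell et al. (2020) implement shuffling through SecAgg. Together with amplification by shuffling (Feldman et al., 2021), this already suggests the first upper bound in Table 1 for constant $\epsilon$. Our main contribution is the lower bounds.

## 3. Preliminaries

### 3.1. Gradient Aggregation over Cohorts

User $i\in[n]$ holds a vectorized gradient $x_i\in\mathbb R^d$ with $\|x_i\|_1\le1$. The server outputs an estimate $\hat x$ of $\bar x=\frac1n\sum_ix_i$. The *MSE* of a protocol is the worst case over inputs of $\mathbb E\|\hat x-\bar x\|_2^2$.

A protocol has public randomness $\omega$, and users have independent private randomness. In round $t$, the server uses the history $\Pi_{t-1}=(\omega,Y_1,\dots,Y_{t-1})$ to choose a nonempty cohort $A_t\subseteq[n]$ and a nontrivial finite abelian group $G_t$. Each member computes an element of $G_t$ from its input, its private randomness and the history. The sum $Y_t$ of these elements becomes public. The final history is the *transcript* $\Pi$.

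A protocol *uses $b$ bits* if, on every run,
$$\sum_t|A_t|\log_2|G_t|\le nb. \tag{1}$$
Our lower bounds need only this bound on the average upload. Our protocol meets it for each user. The cryptographic setup cost of SecAgg is not counted.

**Definition 3.1.** A protocol is *partitioned* if, on every run, any two cohorts are equal or disjoint. Cohorts may have any sizes, and users may keep private state.

**Definition 3.2.** A protocol is *resampling* if users draw fresh private randomness in each round and $|A_1|\le|A_2|\le\cdots$ on every run. Cohorts may overlap in any way.

DPMF-RP is a resampling protocol. Its cohorts all have size $\beta n$, and each user recomputes its latent factor from its ratings and the current broadcast.

### 3.2. Differential Privacy

Two datasets are neighbors if they differ in one user's input. Let $P,P'$ be the corresponding laws of $\Pi$. A protocol is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon P'(E)+\delta$ for all neighbors and events $E$. It is $(\alpha,\epsilon)$-RDP if, for all neighbors,
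$$\frac1{\alpha-1}\ln\mathbb E_{P'}\left[(dP/dP')^\alpha\right]\le\epsilon .$$
The latter implies $(\epsilon+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP (Mironov, 2017). The transcript determines the cohorts, so participation is not hidden from the server.

Throughout, $n\ge2$ and $b\ge1$. The letters $c,C$ denote positive constants that depend at most on $\alpha$. We put $L=\lceil100\ln(nd/\delta)\rceil$, taking $\delta=1$ in this formula for RDP.

### 3.3. Information Inequalities

Let $v$ be uniform on $[-\frac12,\frac12]^r$. Suppose that $\Pi$ has a smooth positive likelihood $\Pr_v(\Pi)$, and let $F(v)=\mathbb E_v\|\nabla_v\ln\Pr_v(\Pi)\|_2^2$. The log-Sobolev inequality on the cube, applied to each likelihood as in Aras et al. (2019), gives
$$I(v;\Pi)\le\mathbb E F(v). \tag{2}$$
The Gaussian maximum-entropy bound gives, for every estimator $\hat v(\Pi)$,
$$\mathbb E\|\hat v-v\|_2^2\ge\frac r{2\pi e}\,e^{-2I(v;\Pi)/r}. \tag{3}$$
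We also use the Donsker–Varadhan inequality
$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f. \tag{4}$$

## 4. Proposed Method

### 4.1. Sampled Hashing with Cohort-wise SecAgg

Each user reports at most one hashed coordinate, and SecAgg mixes that report with the dummy reports of its cohort.

**Algorithm 1**

*Input:* projected dimension $p\ge1$ and cohort size $g=\beta n\in[n]$, with $\tau:=L^2p/n\le1/4$.

1. The server publishes independent, uniformly random functions $h_1,\dots,h_L:[d]\to[p]$. It partitions the users into cohorts with sizes in $[g,2g)$.
2. Set $w=\lceil12\beta L^2p\rceil+L$, and let $Q$ be the least prime above $\max(w,2Lp)$. A *cell* is an element of $[L]\times[p]\times\{\pm1\}$. Identify the cells with distinct nonzero elements of $\mathbb F_Q$.
3. With probability $\tau$, user $i$ attempts a report. It draws $l\in[L]$ uniformly and draws coordinate $j$ with probability $|x_{ij}|$, drawing none with probability $1-\|x_i\|_1$. If it draws $j$, its report is the cell $(l,h_l(j),\operatorname{sign}x_{ij})$.
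4. Each user adds an independent $\mathrm{Poisson}(1/n)$ number of dummy copies of every cell. For the resulting multiset $Z_i$, it submits $(\sum_{z\in Z_i}z^a)_{a=1}^w\in\mathbb F_Q^w$ to its cohort's SecAgg.
5. The server decodes each cohort's multiset, and outputs $0$ if decoding fails. With $N(\cdot)$ denoting the total cell counts, it sets
$$y_j=\operatorname*{median}_{l\in[L]}\frac{N(l,h_l(j),+1)-N(l,h_l(j),-1)}{Lp}.$$

*Output:* the Euclidean projection $\hat x$ of $y$ onto the unit $\ell_1$ ball.

Running the cohorts in order of size makes this protocol both partitioned and resampling.

### 4.2. Privacy Analysis

**Theorem 4.1.** *Let $\kappa=\tau/\beta=L^2p/g$. Algorithm 1 satisfies:*

*(a) $(\epsilon,\delta)$-DP, if $\epsilon\ge1$ and $\kappa L\le e^\epsilon/4$;*

*(b) $(\alpha,C\beta(1+\kappa)^\alpha)$-RDP, for each $\alpha>1$;*

*(c) $(2,3\beta\kappa^2)$-RDP.*

*Proof.* Fix the hash functions and a user. Its cohort contributes independent Poisson dummies of mean at least $\beta$ to each cell. The transcript is therefore a post-processing of a count vector $(M_z)$ made of this user's report and independent $\mathrm{Poisson}(\beta)$ counts.

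Relative to the Poisson law, this vector has a density that is a mixture of
$$f_\varnothing=1\qquad\text{and}\qquad f_z=1-\tau+\kappa M_z .$$
By joint convexity, it suffices to compare two distinct densities $f,f'$ from this list. Under the Poisson law they are independent, have mean $1$ and variance at most $\beta\kappa^2$, and are at least $3/4$.

(a) Under $f_z$, we have $M_z\le L$ except with probability at most $\delta$. Outside that event, $f/f'\le\frac43(1+\kappa L)\le e^\epsilon$. If $f=f_\varnothing$, the ratio is at most $4/3$.

(b) Since $\beta\le1$, we have $\mathbb EM_z^\alpha\le C\beta$. Separating the event $M_z=0$ gives $\mathbb Ef^\alpha\le1+C\beta(1+\kappa)^\alpha$. Also $\mathbb E(f')^{1-\alpha}\le(1-\tau)^{1-\alpha}\le1+C\beta\kappa$. Multiply these bounds and take logarithms.

(c) We have $\mathbb Ef^2\le1+\beta\kappa^2$ and $\mathbb E[1/f']=1+\mathbb E[(f'-1)^2/f']\le1+\frac43\beta\kappa^2$. Multiply and take logarithms again. □

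### 4.3. Communication Analysis

**Lemma 4.2.** *Each user uploads at most $C(\beta L^3p+L^2)$ bits. All cohorts are decoded correctly except with probability at most $ne^{-L}$.*

*Proof.* The upload is $w\log_2Q$, and $\log_2Q\le CL$.

The size of a cohort's multiset is a sum of independent Bernoulli and Poisson variables. Its mean is at most $2g(\tau+2Lp/n)\le6\beta L^2p$. By a Chernoff bound, it exceeds $w$ with probability at most $e^{-L}$.

Otherwise, pad the multiset with zeros to size $w$. Since $Q>w$, Newton's identities recover from the power sums the monic polynomial whose roots are the padded multiset. □

## 5. Utility Analysis

### 5.1. Upper Bound on Gradient Error

**Theorem 5.1.** *The MSE of Algorithm 1 is at most $C/p$.*

The proof is in Appendix A. Larger cohorts allow a larger $p$ under Theorem 4.1, while smaller cohorts allow a larger $p$ under Lemma 4.2. We next show that other protocols face the same conflict.

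### 5.2. Lower Bounds on Gradient Error

Fix $r\le d$ and draw $v$ uniformly from $[-\frac12,\frac12]^r$. Given $v$, draw the inputs independently from
$$P_v(\sigma e_j)=\frac{1+\sigma v_j}{2r},\qquad j\in[r],\ \sigma\in\{\pm1\}. \tag{5}$$
Each input is a matrix with a single nonzero entry. The first lemma reduces the problem to bounding information.

**Lemma 5.2.** *If $r\le n/520$ and $I(v;\Pi)\le r$, the MSE is at least $1/(520r)$. In addition, if $d\ge n$, every $(\alpha,\epsilon)$-RDP protocol has MSE at least $e^{-\epsilon}/(4n)$.*

For partitioned protocols, we bound small changes in the server's posterior by the length of the sums, and large changes by privacy.

**Lemma 5.3.** *Let $\epsilon,\delta\ge0$. A partitioned $(\epsilon,\delta)$-DP protocol using $b$ bits satisfies*
$$I(v;\Pi)\le C\left(\frac{e^\epsilon nb}r+n\delta\ln n+1\right).$$

With overlapping cohorts the posterior no longer factors. We instead use likelihood-ratio martingales, each of which moves only when its user participates.

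**Lemma 5.4.** *Suppose that users draw fresh randomness in each round, all cohorts have at most $g$ members, and the protocol is $(2,\epsilon)$-RDP. Then, regardless of the number of rounds and the message lengths,*
$$I(v;\Pi)\le\frac{ng(e^\epsilon-1)}r.$$

The three lemmas are proved in Appendices B–D.

### 5.3. Optimal Choice of Cohort Size

In the next two theorems, $d\ge n$. The lower bounds hold for every $b\ge1$ in the stated ranges, and the upper bounds also require $b\ge CL^2$. The proofs are in Appendix E.

**Theorem 5.5.** *Let $\mathcal E$ be the optimal MSE among partitioned protocols using $b$ bits.*

*(a) Under $(\epsilon,\delta)$-DP with $\epsilon\ge1$, $0<\delta\le1/n$ and $b\le cne^{-\epsilon}$,*
$$\frac c\rho\le\mathcal E\le\frac{CL^3}\rho,\qquad\rho=\sqrt{e^\epsilon nb}.$$

*(b) Under $(\alpha,\epsilon)$-RDP with $\alpha>1$, $0<\epsilon\le1$ and $b\le\epsilon^2n$,*
$$\frac c{\rho\ln n}\le\mathcal E\le\frac{CL^3}\rho,\qquad\rho=(n^\alpha b^{\alpha-1}\epsilon)^{1/(2\alpha-1)}.$$

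*Both upper bounds are attained with cohorts of size $\Theta(nb/\rho)$.*

**Theorem 5.6.** *Consider resampling protocols that use $b$ bits and are $(2,\epsilon)$-RDP, with $0<\epsilon\le1$. The optimal MSE lies between $cR$ and $CL^3R$ in each of the following cases.*

*(a) All cohorts have size $\beta n$, an integer dividing $n$, and*
$$R=\min\left\{1,\ \frac\beta b+\frac1{n\sqrt{\beta\epsilon}}\right\}.$$

*(b) The nondecreasing cohort sizes are chosen freely, $b\le n\sqrt\epsilon$, and $R=(n^2b\epsilon)^{-1/3}$.*

The two terms in (a) are the costs of compression and of privacy. They balance at participation rate $\beta\asymp(b^2/(n^2\epsilon))^{1/3}$.

**Remark 5.7.** Some restriction on protocols is necessary. Suppose that cohorts overlap and users keep secrets between rounds. Two users who each submit a uniform string to a sum then share a one-time pad hidden from the server.

Over these channels, the users can compute the cell counts of Algorithm 1 among themselves. They assign each cell to an owner, sort the reports together with one marker per cell using a sorting network, take segmented prefix sums, and sort the markers back to their owners. The communication pattern is fixed and costs polylogarithmically many bits per user. Each owner publishes its count plus $\mathrm{Poisson}(1)$ noise, modulo $2^L$. Against the server, this gives the privacy and accuracy of $\beta=1$.

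### 5.4. Consequences for Matrix Factorization

Suppose PBM is calibrated to $(2,1)$-RDP using Theorem 4.1 of the DPMF-RP paper and composition. That bound is proportional to $\alpha^2/(\alpha-1)$, so it also gives $(\alpha,\alpha)$-RDP for every $\alpha\ge2$.

**Corollary 5.8.** *Let $d\ge n$, $b\le n^{0.99}$ and $n\ge C$. A partitioned protocol that uses $b$ bits and is $(\alpha,\alpha)$-RDP for all $\alpha\ge2$ has MSE at least $ce^{-\sqrt{\ln n}}/\sqrt{nb}$.*

*Proof.* Taking $\alpha=1+\sqrt{\ln n}$ gives $(1+2\sqrt{\ln n},1/n)$-DP. Apply Theorem 5.5(a). □

For $d$ polynomial in $n$ and $b\ge CL^2$, Algorithm 1 therefore improves on every such protocol by a factor $(n/b)^{1/6}n^{-o(1)}$ at the same order-two budget. This holds whichever encoder precedes PBM. The gain is possible because order-two RDP permits rare, large likelihood ratios. A budget quoted at that order alone is substantially weaker than the guarantee PBM actually provides.

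The information bounds also apply to a whole training run. Suppose each user rates one uniformly random item $j\in[m]$, with a rating in $\{\pm1\}$ of mean $v_j$. This is rank-one MF with all user factors equal to one.

**Corollary 5.9.** *Let $m\ge C$. Suppose that a protocol on these ratings uses $b$ bits and outputs $\hat v$ with $\mathbb E\|\hat v-v\|_2^2\le m/200$ for every $v\in[-\frac12,\frac12]^m$.*

*(a) If it is partitioned and $(\epsilon,n^{-2})$-DP, then $e^\epsilon nb\ge cm^2$.*

*(b) If it is resampling and $(2,\epsilon)$-RDP with $0<\epsilon\le1$, then $n^2b\epsilon\ge m^3/8$.*

*Proof.* The data follow (5) with $r=m$, and (3) forces $I(v;\Pi)>m$. Lemmas 5.3 and 5.4 use privacy only on inputs in the support of (5). Part (a) follows from Lemma 5.3. Part (b) follows from (8) in Appendix E, which gives $I(v;\Pi)\le m$ whenever $m\ge2(n^2b\epsilon)^{1/3}$. □

In particular, when $n=O(m)$ and $\epsilon\le1$, protocols in either class need $\Omega(m)$ bits per user, although each user's data fit in $O(\log m)$ bits.

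## 6. Conclusion and Future Work

We determined, up to logarithmic factors, the error achievable with $b$ bits of SecAgg per user in the settings of Table 1. With disjoint cohorts and approximate DP at $\epsilon\ge1$, those bits are worth a factor $b$ in population over the local model. At Rényi order two, no choice of encoder, participation rate or number of iterations takes a resampling protocol below order $(n^2b\epsilon)^{-1/3}$.

Two cases remain open for overlapping cohorts with fresh randomness. First, we do not know whether Theorem 5.5 extends to them under approximate DP or at orders other than two. Second, Theorem 5.6 does not cover protocols that query small cohorts after seeing the sums of larger ones.

## References

Anonymous. Differentially private matrix factorization with secure aggregation and random projection. Submitted to ICML.

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

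Asi, H., Feldman, V., Nelson, J., Nguyen, H. L., Talwar, K., and Zhou, S. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

Auddy, A., Peng, X., and Paul, S. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

Barnes, L. P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020a.

Barnes, L. P., Chen, W.-N., and Özgür, A. Fisher information under local differential privacy. *IEEE JSAIT*, 2020b.

Bell, J., Bonawitz, K., Gascón, A., Lepoint, T., and Raykova, M. Secure single-server aggregation with (poly)logarithmic overhead. *CCS*, 2020.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.

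Chen, W.-N., Choquette-Choo, C. A., Kairouz, P., and Suresh, A. T. The fundamental price of secure aggregation in differentially private federated learning. *ICML*, 2022a.

Chen, W.-N., Özgür, A., and Kairouz, P. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022b.

Chen, W.-N., Özgür, A., Cormode, G., and Bharadwaj, A. The communication cost of security and privacy in federated frequency estimation. *AISTATS*, 2023.

Cormode, G. and Bharadwaj, A. Sample-and-threshold differential privacy: Histograms and applications. *AISTATS*, 2022.

Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

Feldman, V., McMillan, A., and Talwar, K. Hiding among the clones. *FOCS*, 2021.

Ghazi, B., Kumar, R., Manurangsi, P., and Pagh, R. Private counting from anonymous messages. *ICML*, 2020.

Mironov, I. Rényi differential privacy. *CSF*, 2017.

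Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

Ruffing, T., Moreno-Sanchez, P., and Kate, A. P2P mixing and unlinkable Bitcoin transactions. *NDSS*, 2017.

Ullah, E., Choquette-Choo, C. A., Kairouz, P., and Oh, S. Private federated learning with autotuned compression. arXiv:2307.10999, 2023.

Ye, M. and Barg, A. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 2018.

## A. Proof of Theorem 5.1

Let $a_j=\frac1n\sum_i|x_{ij}|$, so that $\sum_ja_j\le1$. Define the collision mass
$$\xi_{lj}=\sum_{j'\ne j:\ h_l(j')=h_l(j)}a_{j'} .$$
Its mean is at most $1/p$. Call $l$ *good for $j$* if $\xi_{lj}\le4/p$. By the Markov and Hoeffding inequalities, more than half of the indices are good for $j$, except with probability $e^{-L/8}$.

Condition on the hash functions. The $l$-th quantity in the median defining $y_j$, computed from the true counts, has mean within $\xi_{lj}$ of $\bar x_j$. Each of its two counts is a sum of independent Bernoulli and Poisson variables, with mean at most $Lp(a_j+\xi_{lj})+1$. By Bernstein's inequality, such a count with mean $M$ deviates by at most $C(\sqrt{ML}+L)$, except with probability $2e^{-L}$.

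Take a union bound over coordinates, cells and decoding failures. With probability at least $1-1/n$, every good estimate, and hence every median, satisfies
$$|y_j-\bar x_j|\le C\left(1/p+\sqrt{a_j/p}\right).$$
On this event, $y-\bar x=u+u'$ with $\|u\|_\infty\le C/p$ and $\|u'\|_2^2\le C/p$. Projection onto a convex set containing $\bar x$ gives
$$\|\hat x-\bar x\|_2^2\le\langle y-\bar x,\hat x-\bar x\rangle\le2\|u\|_\infty+\|u'\|_2\|\hat x-\bar x\|_2 .$$
Thus $\|\hat x-\bar x\|_2^2\le C/p$. The complementary event contributes at most $4/n\le1/p$. □

## B. Proof of Lemma 5.2

Under (5), $\mathbb E[x_i\mid v]=v/r$ and $\mathbb E\|\bar x-v/r\|_2^2\le1/n$. Apply (3) to the first $r$ coordinates of $r\hat x$. Since $2\pi e^3<130$, this gives $\mathbb E\|\hat x-v/r\|_2^2\ge1/(130r)$. Therefore
$$\mathbb E\|\hat x-\bar x\|_2^2\ge\frac1{260r}-\frac1n\ge\frac1{520r}.$$

For the second claim, let $x_i=\sigma_ie_i$ with independent uniform signs. RDP bounds the KL divergence between neighboring transcript laws by $\epsilon$. By the Bretagnolle–Huber inequality, any guess of $\sigma_i$ is then wrong with probability at least $e^{-\epsilon}/4$. Guess the sign of $\hat x_i$. Each of the $n$ guesses costs at least $1/n^2$ in squared error when it is wrong. □

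## C. Proof of Lemma 5.3

By (2), it suffices to bound $F(v)$. Fix $v$. All probabilities in this appendix and the next are conditional on it. Given $\omega$, there are finitely many possible transcripts, each with a likelihood that is a positive polynomial in $v$.

The score of one input is $s(\sigma e_j)=\sigma e_j/(1+\sigma v_j)$. It has mean zero and entries bounded by $2$ in absolute value. Let $\Lambda_i(x)$ be the likelihood ratio of $\Pi$ given $x_i=x$ to its unconditional law. Differentiation and Bayes' rule give
$$\nabla_v\ln\Pr\nolimits_v(\Pi)=\sum_i\mathbb E[s(x_i)\mid\Pi],\qquad
\mathbb E[s_j(x_i)\mid\Pi]=\frac{\Lambda_i(e_j)-\Lambda_i(-e_j)}{2r}. \tag{6}$$

**Decomposition over cohorts.** Given a history, the conditions that produce its sums involve the inputs and randomness of disjoint sets of users. The posterior therefore factors over cohorts, and unused users retain their prior.

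Number the distinct cohorts in order of first use. For each cohort $A$, the posterior mean of $\sum_{i\in A}s(x_i)$ is a martingale that equals zero before $A$ is first used. Let $\mu^A$ be its final value. Only one of these martingales changes in any round, so orthogonality of increments gives
$$F(v)=\mathbb E\sum_A\sum_{j=1}^r(\mu_j^A)^2. \tag{7}$$
Put $\gamma_A=|A|/r$ and $K=56e^\epsilon$. We split (7) into three parts.

**Terms with $|\mu_j^A|\le K\gamma_A$.** Let $D_A$ be the KL divergence of the final posterior of $(x_i)_{i\in A}$ from its prior. For $\|u\|_\infty\le1/2$, the variable $\langle u,s(x_i)\rangle$ is centered, bounded by $1$, and has variance at most $2\|u\|_2^2/r$ under the prior. Using $e^t\le1+t+t^2$ for $|t|\le1$ in (4) gives
$$\langle u,\mu^A\rangle-2\gamma_A\|u\|_2^2\le D_A .$$
Take $u_j=\mu_j^A/(4K\gamma_A)$ on the coordinates under consideration, and zero elsewhere. Then
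$$\sum_{j:\ |\mu_j^A|\le K\gamma_A}(\mu_j^A)^2\le8K\gamma_AD_A .$$

Condition on the history just before $A$ is first used. The conditional mean of $D_A$ is the mutual information between the inputs of $A$ and the remaining transcript. In the chain rule, rounds of other cohorts contribute zero, and a round with $A_t=A$ contributes at most $\ln|G_t|$. Hence (1) gives $\mathbb E\sum_A|A|D_A\le nb$. These terms contribute at most $8Knb/r$ to (7).

**Terms with $K\gamma_A<|\mu_j^A|\le8\ln n$.** Averaging the DP inequality over the inputs gives $\mathbb E(\Lambda_i(x)-e^\epsilon)_+\le\delta$. Define
$$H_j^A=\frac1{2r}\sum_{i\in A}\sum_{\sigma=\pm1}(\Lambda_i(\sigma e_j)-e^\epsilon)_+ .$$
By (6), $|\mu_j^A|\le e^\epsilon\gamma_A+H_j^A$. Since $K\ge2e^\epsilon$, the present terms satisfy $|\mu_j^A|\le2H_j^A$. The cohorts are disjoint, so $\mathbb E\sum_{A,j}H_j^A\le n\delta$. These terms contribute at most $16n\delta\ln n$.

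**Remaining terms.** These satisfy $|\mu_j^A|>2a$, where $a=14\gamma_A+2\ln n$. Hence $(\mu_j^A)^2\le4(|\mu_j^A|-a)_+^2$.

Condition again on the history before $A$ is first used. The number $B$ of its members holding $\pm e_j$ is $\mathrm{Binomial}(|A|,1/r)$, and $|\sum_{i\in A}s_j(x_i)|\le2B$. By Jensen's inequality,
$$4\,\mathbb E(|\mu_j^A|-a)_+^2\le16\,\mathbb E\left[B^2\mathbf 1_{B>a/2}\right]\le16e^{-a/2}\,\mathbb E\left[e^{2B}-1\right]\le\frac{112\gamma_A}n .$$
Here we used $B^2e^B\le e^{2B}-1$ and $\mathbb Ee^{2B}\le e^{7\gamma_A}$. Summing over $j$ and $A$ gives at most $112$.

Adding the three parts proves the lemma. □

## D. Proof of Lemma 5.4

Fix all inputs $X=(x_1,\dots,x_n)$. Let $R_t^{i,x}$ be the likelihood ratio of $\Pi_t$ when $x_i$ is replaced by $x$, relative to its law under $X$. RDP ensures absolute continuity. Under $X$, this ratio is a martingale starting at $1$. We keep it constant after the protocol stops, and omit $t$ to denote its final value. Privacy gives
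$$\mathbb E[(R^{i,x}-1)^2\mid X]\le e^\epsilon-1 .$$

Since randomness is fresh, the law of $Y_t$ given $\Pi_{t-1}$ and $X$ depends only on the inputs in $A_t$. Thus $R_t^{i,x}=R_{t-1}^{i,x}$ whenever $i\notin A_t$.

Define an $\mathbb R^r$-valued martingale by
$$(W_t^i)_j=\frac{R_t^{i,e_j}-R_t^{i,-e_j}}{2r}.$$
It starts at zero and moves only when $i\in A_t$. Its final value satisfies $\mathbb E[\|W^i\|_2^2\mid X]\le(e^\epsilon-1)/r$.

Now draw $X$ from (5). For every bounded $\phi$, a change of measure and independence of the inputs give $\mathbb E[\phi(\Pi)R^{i,x}]=\mathbb E[\phi(\Pi)\mid x_i=x]$. Hence $\mathbb E[R^{i,x}\mid\Pi]=\Lambda_i(x)$. By (6), the score of the transcript is $\mathbb E[\sum_iW^i\mid\Pi]$.

Jensen's inequality, orthogonality of increments given $X$, and Cauchy–Schwarz now yield
$$
\begin{aligned}
F(v)&\le\mathbb E\Big\|\sum_iW^i\Big\|_2^2
=\sum_t\mathbb E\Big\|\sum_{i\in A_t}(W_t^i-W_{t-1}^i)\Big\|_2^2\\
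&\le g\sum_i\sum_t\mathbb E\|W_t^i-W_{t-1}^i\|_2^2
=g\sum_i\mathbb E\|W^i\|_2^2\le\frac{ng(e^\epsilon-1)}r .
\end{aligned}
$$
Inequality (2) completes the proof. □

## E. Proofs of Theorems 5.5 and 5.6

In the RDP lower bounds we may assume that the chosen $r$ is at most $n/520$. Otherwise, the second part of Lemma 5.2 already gives MSE at least $c/r$. In the upper bounds, if the chosen $p$ is zero, the protocol outputs $0$. Its MSE is then at most $1$, which meets the stated bound.

### E.1. Upper Bounds in Theorem 5.5

In both parts, $b\le\rho\le n$. In part (b), the assumption $b\le\epsilon^2n$ gives the stronger bounds $b/\epsilon\le\rho\le\epsilon n$. For a sufficiently small constant $\eta>0$, choose
$$g=\lfloor\eta nb/\rho\rfloor,\qquad p=\lfloor\eta^2\rho/L^3\rfloor .$$
Since $b\ge CL^2$, we have $1\le g\le n$ and $\tau\le1/4$. Lemma 4.2 bounds the upload by $b$. Moreover,
$$\beta\le\frac{\eta b}\rho,\qquad\kappa\le\frac{2\eta\rho^2}{Lnb}.$$

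In part (a), this gives $\kappa L\le2\eta e^\epsilon$, so Theorem 4.1(a) applies. In part (b), it gives $\beta\le\eta\epsilon$ and
$$\beta\kappa^\alpha\le\frac{\eta\rho^{2\alpha-1}}{n^\alpha b^{\alpha-1}}=\eta\epsilon,$$
so Theorem 4.1(b) gives $(\alpha,\epsilon)$-RDP. In both parts, Theorem 5.1 bounds the MSE by $CL^3/\rho$.

### E.2. Lower Bounds in Theorem 5.5

(a) Take $r=\lceil C\rho\rceil$ with $C$ large. Since $n\delta\ln n\le\ln n\le\rho$, Lemma 5.3 gives $I(v;\Pi)\le r$. The assumption $b\le cne^{-\epsilon}$ ensures $r\le n/520$. Apply Lemma 5.2.

(b) For $K\ge2$ and $t\ge0$,
$$(t-K)_+\le CK^{1-\alpha}\left(t^\alpha-1-\alpha(t-1)\right).$$
Indeed, the last factor is nonnegative, and it is at least $ct^\alpha$ for $t\ge2$. Apply this inequality to the likelihood ratio between neighboring transcripts and take expectations. For $\epsilon\le1$, it shows that $(\alpha,\epsilon)$-RDP implies $(\ln K,C\epsilon K^{1-\alpha})$-DP.

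Choose $K=2\rho^2/(nb)=2(\epsilon^2n/b)^{1/(2\alpha-1)}\ge2$. Then $n\epsilon K^{1-\alpha}\le\rho$, and Lemma 5.3 gives
$$I(v;\Pi)\le C(\rho^2/r+\rho\ln n+1).$$
This is at most $r$ when $r$ is a large constant multiple of $\rho\ln n$, rounded up. Apply Lemma 5.2. □

### E.3. Proof of Theorem 5.6

**Upper bounds.** For a given $g\in[n]$, take
$$p=\left\lfloor\eta L^{-3}\min\{\sqrt{ng\epsilon},\ nb/g\}\right\rfloor$$
with $\eta$ a small constant. Then $\tau\le1/4$, the upload is at most $b$, and $3\beta\kappa^2=3L^4p^2/(ng)\le\epsilon$. Theorems 4.1(c) and 5.1 prove (a), using cohorts of size exactly $g$. For (b), choose $g=\lceil(nb^2/\epsilon)^{1/3}\rceil$, which is at most $n$ because $b\le n\sqrt\epsilon$.

**Lower bound in (a).** Let $g=\beta n$. Lemma 5.4 gives $I(v;\Pi)\le2ng\epsilon/r$. By (1), the sums contain at most $nb/g$ bits in total, so also $I(v;\Pi)\le nb/g$. Thus $I(v;\Pi)\le r$ for
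$$r=\left\lceil\min\{\sqrt{2ng\epsilon},\ nb/g\}\right\rceil .$$
Apply Lemma 5.2.

**Lower bound in (b).** Put $g=(nb^2/\epsilon)^{1/3}$ and $\rho=(n^2b\epsilon)^{1/3}$. Let $\Pi'$ be the transcript stopped just before the first cohort with more than $g$ members. It is a function of $\Pi$, so it is $(2,\epsilon)$-RDP, and Lemma 5.4 applies to it.

Cohort sizes never decrease, so every later cohort has more than $g$ members. By (1), the later sums have conditional entropy at most $nb/g$ given $\Pi'$. For every $b\ge1$ we obtain
$$I(v;\Pi)\le\frac{2ng\epsilon}r+\frac{nb}g=\frac{2\rho^2}r+\rho. \tag{8}$$
This is at most $r$ for $r=\lceil2\rho\rceil$. Since $\rho\ge b\ge1$ in the stated range, Lemma 5.2 gives MSE at least $c/\rho$. □
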